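# Estimating the Risk of Every Classifier That Makes Few Statistical Queries per Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical problem in learning theory is to estimate the risk of a trained classifier from its own training sample, with no assumption on the distribution. The known general guarantees require either small capacity or stability. Many rules that consult the sample at prediction time have neither property. We consider all rules that compute each prediction from $q$ adaptively chosen counts over the sample, where the counts may depend on the test point in any way. We construct a compensated leave-one-out (CLOO) estimator whose mean squared error is $O((q\log n)^5/n)$ for every such rule and every distribution. Conversely, for some such rules every estimator has worst-case mean squared error $\Omega(\min\{q/n,1\})$. The upper bound also allows finite-precision sums and the retrieval of a few sample points. It gives the rate $1/n$, up to logarithms, for nearest neighbor rules with a fixed or dyadically adaptive number of neighbors in arbitrary metric spaces, and for local models of bounded size fitted at test time.

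## 1 Introduction

A classifier is rarely put to use without a figure for its error probability. A fresh test set of size $n$ supplies such a figure with mean squared error (MSE) of order $1/n$. When all $n$ observations have been used for training, the figure must come from those same observations. For which learning rules can the training sample do nearly as well as a fresh test set, whatever the distribution?

### 1.1 Risk Estimation

Two general answers are known. If the classifier belongs to a class of small capacity, its training error is close to its risk (Vapnik and Chervonenkis, 1971). If deleting one observation rarely changes a prediction, the leave-one-out (LOO) estimator is accurate (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002).

The second argument gives an MSE of $O(\sqrt k/n)$ for the $k$-nearest neighbor ($k$NN) rule and $O(n^{-1/2})$ for a class of kernel rules (Devroye and Wagner, 1979a,b). See Devroye et al. (1996, Chapter 24) for an account, and Celisse and Mary-Huard (2018) for leave-$p$-out estimators. To our knowledge, these remain the best published distribution-free MSE bounds for the two rules. Nachum et al. (2025) studied the limits of cross-validation itself.

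Some condition on the rule is needed. Gastpar et al. (2024a,b) exhibited algorithms whose risk cannot be estimated, and asked which algorithms admit accurate estimates. They characterized this property through a conditional variance of the risk, and showed that stability is sufficient.

Rules that return to the data for each test point are poorly served by this theory. Examples include local learning (Bottou and Vapnik, 1992), adaptive nearest neighbor rules, and test-time training. Each prediction uses only a few statistics of the sample. Yet the classifier as a whole can memorize the sample, and deleting one observation can change almost all of its predictions.

### 1.2 Overview

We show that using few statistics *per prediction* is enough. If each prediction is computed from $q$ adaptive counts, the risk can be estimated with MSE $O((q\log n)^5/n)$. There is no condition on dimension, smoothness, margin, capacity or stability. We know of no earlier consistent estimator for this class, even for $q=2$, where both the training error and LOO fail. A lower bound shows that polynomial dependence on $q$ is unavoidable.

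Our estimator expands the loss in Fourier characters of the sample. After deleting an observation, it restores the part of that observation's effect which is shared with other test points. The closest idea in earlier work is due to Chen et al. (2025). They evaluate coordinatewise threshold decisions in a Gaussian sequence model by removing the high frequencies from Stein's correction. In our problem the distribution is arbitrary, and different predictions can depend on the same data in arbitrary overlapping ways.

Section 2 defines the class of rules and Section 3 constructs the estimator. Section 4 states the upper and lower bounds, and Section 5 compares their consequences with existing results. Section 6 concludes. The main proofs are in the appendices.

## 2 Query Cost of a Prediction

Let $P$ be a distribution on a standard Borel space $\mathcal Z$, and let $S$ be a multiset of $n$ independent draws from $P$. We write $S+z$ and $S-z$ for adding and deleting a point, and $S[T]=\sum_{Z\in S}T(Z)$. For a measure $\nu$, we write $\nu[T]=\int T\,d\nu$.

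A learning rule is described by its loss $f(z;S)\in[0,1]$ at a test point $z$. In classification, $z=(x,y)$ and $f(z;S)=\mathbb 1\{g_S(x)\ne y\}$. The target is the risk of the trained rule,
$$R(S)=\int f(z;S)\,P(dz).$$
An estimator may use $S$ and the description of the rule, but not $P$.

**Definition 1.** (Query Rule) A rule is a *$(q,M,s)$-query rule* if, for every $z$, the value $f(z;S)$ is computed as follows.

1. The procedure asks for $S[T_1],\dots,S[T_q]$ in turn. Each $T_j:\mathcal Z\to\{0,\dots,M\}$ is determined by $z$ and the earlier answers.
2. It names a set $U\subset\mathcal Z$. It receives $S\cap U$ if $|S\cap U|\le s$, and an overflow message otherwise.
3. It outputs a number in $[0,1]$ determined by $z$ and what it has received.

All maps are jointly measurable, and $M\ge1$. The *query cost* is
$$\Lambda=(q+1)\log(nM+1)+s+1 .$$

These are statistical queries (Kearns, 1998), answered exactly on the sample. The case $M=1$, $s=0$ is that of counts alone. The number of queries over all test points is unrestricted.

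**Example 1.** Let $X$ be uniform on $[0,1]$ and $Y=1$. Consider the rule that predicts $1$ at training inputs, and elsewhere predicts the parity of $\#\{i:X_i\le1/2\}$. It uses two counts, and its risk is $0$ or $1$ with equal probability. The training error is always $0$, and LOO converges in probability to $1/2$. Neither is consistent.

## 3 Compensated Leave-One-Out Estimator

### 3.1 Review of Poisson Identities

The analysis uses a Poisson sample size. For a function $H$ of a finite multiset, let $D_xH(B)=H(B+x)-H(B)$.

**Proposition 1.** (Last and Penrose, 2017, Chapters 4 and 18) *Let $B$ be a Poisson process with finite intensity measure $\nu$. For bounded measurable $\psi$, the Mecke equation holds:*
$$\mathbb E\sum_{Z\in B}\psi(Z;B-Z)=\int\mathbb E\,\psi(z;B)\,\nu(dz).$$
*For bounded measurable $H$, the Fock space identity holds:*
$$\mathbb E|H(B)|^2=\sum_{j\ge0}e_j(H),\qquad e_j(H)=\frac1{j!}\int|\mathbb ED_{x_1}\cdots D_{x_j}H(B)|^2\,d\nu^j .$$

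The second identity extends coordinatewise to vector-valued $H$. Applied to $D_xH$, it gives
$$\int\mathbb E\|D_xH\|^2\,\nu(dx)=\sum_j j\,e_j(H).\tag{1}$$

### 3.2 Fourier Formulation of the Loss

A *character* is a measurable map $\chi$ from $\mathcal Z$ to the complex unit circle. We put $\chi(S)=\prod_{Z\in S}\chi(Z)$, and use the same notation for multisets with signed integer multiplicities.

A *local factor* is a function $b(S)$ with $|b|\le1$ which, for some set $U$, depends only on $S\cap U$ and vanishes when $|S\cap U|>s$. Constants of modulus at most one are local factors, with $U=\emptyset$.

**Proposition 2.** (Fourier Expansion) *Let $Q=nM+1$ and $N=2Q^{2q+1}\le e^{2\Lambda}$. For every $z$ there are characters $\chi_{z,t}$ and local factors $b_{z,t}$, $1\le t\le N$, such that the functions $f_{z,t}(S)=b_{z,t}(S)\chi_{z,t}(S)$ satisfy*
$$f(z;S)=\sum_t f_{z,t}(S)\qquad\text{when }|S|=n.\tag{2}$$
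*Moreover, for every finite multiset $S$ and finite signed multiset $y$,*
$$\Big|\sum_t f_{z,t}(S)\chi_{z,t}(y)\Big|\le\mathbb 1\{|S|+y[1]\equiv n \bmod Q\}.\tag{3}$$

*Proof.* Fix $z$ and extend the procedure to all answer sequences $a=(a_1,\dots,a_q)\in\{0,\dots,Q-1\}^q$, keeping its outputs in $[0,1]$. Let $T_{a,j}$ be the $j$th query along $a$, and set $T_{a,0}=1$ and $a_0=n$.

The output along $a$ can be written as $o_a^0+o_a^1(S)$, where the constant $o_a^0$ is the overflow output and $o_a^1$ is a local factor. For $t=(a,\omega,e)$ with $\omega\in\mathbb Z_Q^{q+1}$ and $e\in\{0,1\}$, put
$$\chi_{z,t}=\exp\Big(\frac{2\pi i}Q\sum_{j=0}^q\omega_jT_{a,j}\Big),\qquad b_{z,t}=Q^{-q-1}\exp\Big(-\frac{2\pi i}Q\sum_{j=0}^q\omega_ja_j\Big)\,o_a^e .$$
Summing over $\omega$ and $e$ turns the sum in (3) into
$$\sum_a\{o_a^0+o_a^1(S)\}\prod_{j=0}^q\mathbb 1\{(S+y)[T_{a,j}]\equiv a_j \bmod Q\}.$$
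At most one $a$ contributes, because each query is determined by the earlier answers. When $|S|=n$ and $y=0$, it is the true answer sequence. ∎

### 3.3 Compensated Leave-One-Out Estimator

Let $K\ge10$ be a sufficiently large absolute constant, and set
$$\Gamma=K\Lambda,\qquad\delta=e^{-\Gamma},\qquad\beta=2^{-14}\Lambda^{-2}\Gamma^{-2}.$$
Assign each sample point independently and uniformly to one of three parts $A$, $G$, $B$. The rule is still trained on all of $S=A+G+B$.

The part $A$ measures distances between characters. Let $u(\chi)=(\chi(Z))_{Z\in A}$, regarded as a vector in $\mathbb R^{2|A|}$, and write $u_{z,t}=u(\chi_{z,t})$.

The part $G$ supplies the *centers*, namely the list $\mathcal C$ of the $N|G|$ characters $\chi_{g,t}$ with $g\in G$. Put
$$W_x(u)=\sum_te^{-\beta|u-u_{x,t}|^2},\qquad W_G=\sum_{g\in G}W_g .$$
For a test point $z$, define the weights
$$p_0^z(u)=\frac{\delta W_z(u)}{\delta W_z(u)+W_G(u)},\qquad p_c^z(u)=\frac{e^{-\beta|u-u(c)|^2}}{\delta W_z(u)+W_G(u)}\quad(c\in\mathcal C).$$
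They sum to one.

The part $B$ supplies the test points. Let
$$\widetilde R=\frac3n\sum_{Z\in B}\sum_t f_{Z,t}(S-Z)\Big\{p_0^Z(u_{Z,t})+\sum_{c\in\mathcal C}p_c^Z(u_{Z,t})\,c(Z)\Big\}.\tag{4}$$
The *CLOO estimator* $\widehat R$ is the real part of $\widetilde R$, averaged over the random split.

To interpret (4), note that deleting $Z$ divides $\chi_{Z,t}(S)$ by $\chi_{Z,t}(Z)$. Leaving this factor out, as LOO does, disturbs statistics on which many predictions depend. Restoring it, as the training error does, lets $Z$ recognize itself. CLOO instead restores the value at $Z$ of similar characters that belong to other test points. When there are no similar characters, $p_0^Z$ is close to one and nothing is restored.

## 4 Theoretical Properties

**Theorem 1.** (Upper Bound) *There is an absolute constant $C$ such that, for every $n\ge1$, every $(q,M,s)$-query rule and every distribution $P$,*
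$$\mathbb E\{\widehat R-R(S)\}^2\le\frac{C\Lambda^5}{n}.$$

The main difficulty is that (2) has $e^{\Theta(q\log Q)}$ terms, with heavy cancellation among them. A term-by-term bound would be exponential in $q$. We must show that reweighting the terms preserves the cancellation.

In the analysis only, we therefore perturb the multiplicities of the points of $A$ by noise of variance $\tau$. The characters then have a Gaussian Gram matrix, on which slowly varying holomorphic weights act boundedly. This controls the MSE for $1/(32\Lambda^2)\le\tau\le1/16$. The MSE is also close to a polynomial in $\tau$ of degree $O(\Lambda)$, so the bound extends to $\tau=0$.

**Theorem 2.** (Lower Bound) *For all $n,q\ge2$, there is a $(q,1,0)$-query classification rule on a finite domain such that every estimator $\bar R$ satisfies*
$$\sup_P\mathbb E\{\bar R-R(S)\}^2\ge\frac{\min\{q,n\}}{384\,n}.$$

Together, the theorems show that the worst-case minimax MSE over rules with $q=q(n)$ counts per prediction is $O(\mathrm{polylog}(n)/n)$ if and only if $q=O(\mathrm{polylog}(n))$.

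## 5 Comparisons with Existing Bounds

### 5.1 Nearest Neighbor Rules

Let the labels be in $\{0,1\}$. Order the sample by any measurable dissimilarity $\rho(x,X_i)$, breaking ties by index. Let $V_k(x)$ be the number of labels equal to $1$ among the $k$ nearest neighbors of $x$.

**Corollary 1.** *Let $n\ge2$, and suppose that $g_S(x)$ is a measurable function of $x$ and $V_{k_1}(x),\dots,V_{k_J}(x)$, for any fixed $k_1,\dots,k_J\le n$. Then its risk can be estimated with MSE at most $CJ^5(\log n)^{10}/n$ for every $P$, where $C$ is an absolute constant.*

For $J=1$, this replaces the factor $\sqrt k$ of Devroye and Wagner (1979a) by a power of $\log n$, with no geometric assumption. For $J=O(\log n)$, it covers every rule that chooses $k$ separately at each $x$ by inspecting the votes on a dyadic grid. The choice need not be stable.

### 5.2 Models Fitted at Test Time

Taking $M=2^h$ in Theorem 1 gives the following.

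**Corollary 2.** *Suppose that each prediction accesses the sample through $q\ge1$ adaptively chosen sums of $h$-bit fixed-point numbers, $h\ge1$. Then the risk can be estimated with MSE $O(q^5(h+\log n)^5/n)$ for every $P$.*

This applies to fixed-point implementations of local polynomial classifiers, and of repeated attention over separately encoded training examples with fixed encoders. It also applies to $m$ steps of gradient descent on $r$ parameters of a test-dependent empirical loss, with $q=mr$. Stability bounds for such procedures require conditions such as regularization or small steps, and a margin condition for the zero-one loss. Corollary 2 requires none of these.

## 6 Conclusion

The risk of a rule can be estimated at nearly the parametric rate whenever each single prediction needs few statistics of the sample. This sufficient condition is distinct from small capacity and from stability.

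Three limitations remain. The optimal exponent of $q$ is located only between $1$ and $5$. Evaluating (4) takes $e^{O(\Lambda)}$ operations and our constants are large, so the result concerns what is statistically possible and does not yet give a practical method. Finally, Corollary 1 gives no useful bound for rank weights with many distinct values, such as those of Samworth (2012).

## Appendices

### A.I A Lemma on Gaussian Gram Matrices

For $\tau>0$, let $\kappa(u)$, $u\in\mathbb R^m$, be unit vectors in a complex Hilbert space with
$$\langle\kappa(u),\kappa(u')\rangle=e^{-\tau|u-u'|^2/2}.$$
Inner products are linear in the first argument.

Fix $u_1,\dots,u_N\in\mathbb R^m$ and a set $\mathcal U\subset\mathbb R^m$ with $|\mathcal U|\le1/\delta$. A *Gaussian sum* is a function
$$W(u)=\sum_{v\in\mathcal U}\alpha_ve^{-\beta|u-v|^2},\qquad\alpha_v\ge0,\quad\sum_v\alpha_v\le1/\delta .$$
A ratio $W/W'$ of Gaussian sums is *admissible* if $W(u_t)\le W'(u_t)$ and $W'(u_t)\ge\delta$ for all $t$.

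**Lemma A.1.** *Suppose that $\beta\le\tau/(512\Gamma^2)$. Let $(\sigma_j)$ be at most $1/\delta$ functions, each an admissible ratio or a product of two. Suppose that $\sum_j\sigma_j(u_t)^2\le\Theta$ for all $t$, where $\Theta\ge1$. Then, for all complex $x_t$ with $|x_t|\le1$,*
$$\sum_j\Big\|\sum_t\sigma_j(u_t)x_t\kappa(u_t)\Big\|^2\le72\,\Theta\Big\{\Big\|\sum_tx_t\kappa(u_t)\Big\|^2+N^2\delta\Big\}.$$

*Proof.* We use the Segal–Bargmann representation (Folland, 1989). Let $\gamma$ be the law on $\mathbb C^m$ with density proportional to $e^{-\tau|w|^2}$, and let $w\cdot u=\sum_iw_iu_i$. Only the Gram matrix matters, so we may take
$$\kappa(u)(w)=\exp(\tau w\cdot u-\tau|u|^2/2)\in L^2(\gamma).$$
Then $|\kappa(u)|^2d\gamma$ is the law of $u+\xi$ with $\xi\sim\gamma$. Extend Gaussian sums to entire functions by replacing $|u-v|^2$ with $(w-v)\cdot(w-v)$.

*Step 1: the weights stay bounded near each $u_t$.* Let
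$$\Omega_t=\big\{\xi:\ |\xi\cdot(u_t-v)|\le\sqrt{2\Gamma/\tau}\,|u_t-v|\text{ for all }v\in\mathcal U\big\}.$$
Each constraint fails with probability at most $e^{-2\Gamma}$, so $\gamma(\Omega_t^c)\le\delta$. For $\xi\in\Omega_t$,
$$e^{\beta\xi\cdot\xi}W(u_t+\xi)=\sum_v\alpha_ve^{-r_v+\eta_v},\qquad r_v=\beta|u_t-v|^2,\quad|\eta_v|\le\tfrac18\sqrt{r_v/\Gamma}.$$
If $r_v\le4\Gamma$, then $|e^{\eta_v}-1|\le0.29$. Otherwise, $|e^{-r_v+\eta_v}-e^{-r_v}|\le3\delta^4$. Hence
$$|e^{\beta\xi\cdot\xi}W(u_t+\xi)-W(u_t)|\le0.29\,W(u_t)+3\delta^3 .$$
At $u_t+\xi$, an admissible ratio therefore has a nonzero denominator and modulus at most $2W(u_t)/W'(u_t)+5\delta^2$. It follows that $|\sigma_j(u_t+\xi)|\le4\sigma_j(u_t)+\delta$. Thus the vector $\sigma=(\sigma_j)$ has Euclidean norm at most $5\sqrt\Theta$ on $u_t+\Omega_t$.

*Step 2: comparison with a bounded multiplier.* Let $\tilde\sigma(w)=\sigma(w)$ wherever $\sigma(w)$ is defined and has norm at most $5\sqrt\Theta$, and let $\tilde\sigma(w)=0$ elsewhere. Put
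$$\Phi=\sum_tx_t\kappa(u_t),\qquad\Phi_j=\sum_t\sigma_j(u_t)x_t\kappa(u_t),\qquad X^2=\sum_j\|\Phi_j\|^2 .$$
Fix $t$. The functions $h_j(\xi)=(\Phi_j/\kappa(u_t))(u_t+\xi)$ are entire, with $\sum_j\mathbb E|h_j(\xi)|^2=X^2$, and
$$\sum_j\langle\tilde\sigma_j\Phi_j,\kappa(u_t)\rangle-\sum_j\sigma_j(u_t)\langle\Phi_j,\kappa(u_t)\rangle=\mathbb E\sum_j\{\tilde\sigma_j(u_t+\xi)-\sigma_j(u_t)\}h_j(\xi).\tag{A.1}$$

The set $\Omega_t$ is closed under multiplication by complex $\zeta$ with $|\zeta|\le1$. For $\xi\in\Omega_t$, the last integrand evaluated at $\zeta\xi$ is holomorphic in $\zeta$ on the unit disc, continuous up to the boundary, and zero at $\zeta=0$. By the mean value property and the rotation invariance of $\gamma$, the set $\Omega_t$ contributes zero to (A.1). By Cauchy–Schwarz, its complement contributes at most $6\sqrt{\Theta\delta}\,X$ in modulus.

Multiply (A.1) by $\bar x_t$ and sum over $t$. This gives
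$$X^2\le\Big|\sum_j\langle\tilde\sigma_j\Phi_j,\Phi\rangle\Big|+6N\sqrt{\Theta\delta}\,X\le5\sqrt\Theta\,X\|\Phi\|+6N\sqrt{\Theta\delta}\,X,$$
and the lemma follows. ∎

### A.II Two Lemmas on Characters of a Poisson Sample

Let $B$ be a Poisson process with finite intensity $\nu$, and write $d(\chi,\chi')=\nu[|\chi-\chi'|^2]$. For a character $\zeta$ and a set $U$, the Poisson generating functional gives
$$|\mathbb E\zeta(B\setminus U)|=\exp\Big(-\frac12\int_{U^c}|\zeta-1|^2d\nu\Big).\tag{A.2}$$

**Lemma A.2.** *For local factors $b,b'$ and characters $\chi,\chi'$,*
$$\big|\mathbb E\,b(B)\chi(B)\overline{b'(B)\chi'(B)}\big|\le4^se^{-d(\chi,\chi')/8}.$$

*Proof.* Let $U$ be the union of the sets of $b$ and $b'$, and let $\lambda=\nu(U)$. The expectation factors over $U$ and $U^c$. The first factor has modulus at most
$$\mathbb P(|B\cap U|\le2s)\le4^s\,\mathbb E2^{-|B\cap U|}=4^se^{-\lambda/2}.$$
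By (A.2), the second has modulus at most $\exp(-\frac18\int_{U^c}|\chi-\chi'|^2d\nu)\le e^{-d(\chi,\chi')/8+\lambda/2}$. ∎

**Lemma A.3.** *Let $H(B)=\sum_tb_t(B)\zeta_t(B)h_t$ have at most $N$ terms. Here the $b_t$ are local factors, the $h_t$ are fixed vectors of norm at most one, and the characters $\zeta_t$ satisfy $d(\zeta_t,1)\le r$. Then*
$$\int\mathbb E\|D_xH\|^2\nu(dx)\le(2r+4\Gamma)\,\mathbb E\|H\|^2+10N^2100^s\delta .$$

*Proof.* Consider one term $b\zeta$, with set $U$ and $\lambda=\nu(U)$. It is the product of the independent factors $b(B)\zeta(B\cap U)$ and $\zeta(B\setminus U)$, and its iterated differences factor in the same way.

The first factor has modulus at most $10^{s-|B\cap U|}$. Its expected difference at $j$ points of $U$ therefore has modulus at most $10^s(1.1)^je^{-0.9\lambda}$. A difference at $x\notin U$ multiplies the second factor by $\zeta(x)-1$.

Let $r'=\int_{U^c}|\zeta-1|^2d\nu\le r$. Summing the two exponential series and using (A.2), we obtain
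$$\sum_j(4/3)^je_j(b\zeta)\le100^s\exp\big\{\big(\tfrac43\cdot1.21-1.8\big)\lambda\big\}\,e^{4r'/3-r'}\le100^se^{r/3}.$$
By the triangle inequality, $\sum_j(4/3)^je_j(H)\le N^2100^se^{r/3}$.

Now split the sum in (1) at $j=2r+4\Gamma$. The lower part is at most $(2r+4\Gamma)\mathbb E\|H\|^2$. In the upper part, use $j(3/4)^j\le10e^{-j/4}\le10e^{-r/2}\delta$. ∎

### A.III Proof of Theorem 1

Let $S$ be a Poisson process with intensity $nP$. Then $A,G,B$ are independent Poisson processes with intensity $\nu=nP/3$. Extend $f$, and hence $R$, to all sample sizes by the right side of (2). Since $\mathbb P(|S|=n)\ge1/(e\sqrt n)$, it suffices to prove
$$\mathbb E\big|(n/3)\{\widetilde R-R(S)\}\big|^2=O(\Lambda^5\sqrt n).\tag{A.3}$$
Indeed, conditioning on $|S|=n$ then gives MSE $O(\Lambda^5/n)$. Taking real parts and averaging over the split cannot increase it.

Constants in $O(\cdot)$ may depend on $K$ only. We call a quantity *negligible* if it is $O(e^{C_0\Lambda}\delta^{c_0})$ for absolute constants $C_0,c_0>0$ that do not depend on $K$. Note that $n$, $N$ and $100^s$ are at most $e^{5\Lambda}$. We choose $K$ so large that $5N^2(n+\Gamma)^2\le1/\delta$ and that the finitely many negligible quantities below are $O(1)$.

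For a Poisson process $\Pi$ with intensity $\nu$ and a fixed $\varphi:\mathcal Z\to[0,1]$, Markov's inequality applied to $e^{\pm\Pi[\varphi]}$ shows that each of
$$\Pi[\varphi]\ge\nu[\varphi]/2-\Gamma,\qquad\Pi[\varphi]\le2\nu[\varphi]+\Gamma\tag{A.4}$$
fails with probability at most $\delta$. In particular, $|\Pi|\le n+\Gamma$ except with probability $\delta$. When this holds for the processes involved, all the size conditions in our uses of Lemma A.1 are met. The denominator condition always holds, because $W_z(u_{z,t})\ge1$.

The proof has five steps. Step 1 embeds the MSE in a family $V(\tau)$. Steps 2–4 bound $V(\tau)$ away from zero, and Step 5 extrapolates to zero.

*Step 1: a second moment identity.* For $\tau\ge0$, take $\kappa$ as in Appendix A.I, with $\kappa\equiv1$ when $\tau=0$. The *lift* of the loss with multiplier $\sigma$ is
$$\sum_t\sigma(u_{z,t})\,f_{z,t}(A+G+B)\,\kappa(u_{z,t}).$$
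Denote it by $F(z;B)$, $F_0(z;B)$ and $F_c(z;B)$ for $\sigma=1$, $p_0^z$ and $p_c^z$ respectively. These multipliers do not depend on $B$, and we often suppress the argument $B$. Define
$$E_0=\sum_{Z\in B}F_0(Z;B-Z)-\int F_0(z;B)\,\nu(dz),$$
$$E_1=\sum_{c\in\mathcal C}\Big\{\sum_{Z\in B}c(Z)F_c(Z;B-Z)-\int F_c(z;B)\,\nu(dz)\Big\},$$
and $V(\tau)=\mathbb E\|E_0\|^2+\mathbb E\|E_1\|^2$. At $\tau=0$ we have $E_0+E_1=(n/3)\{\widetilde R-R(S)\}$. So the left side of (A.3) is at most $2V(0)$.

Let $D_x^cH(B)=\overline{c(x)}H(B+x)-H(B)$. Condition on $A$ and $G$, expand the squares, and apply the Mecke equation, twice for pairs of distinct points. We obtain $V(\tau)=I+II+III$, where
$$I=\mathbb E\int\Big\{\|F_0(z)\|^2+\Big\|\sum_cc(z)F_c(z)\Big\|^2\Big\}\,\nu(dz),$$
$$II=\mathbb E\iint\langle D_{z'}F_0(z),D_zF_0(z')\rangle\,\nu(dz)\nu(dz'),$$
$$III=\mathbb E\iint\sum_{c,c'}\langle D_{z'}^{c'}F_c(z),D_z^cF_{c'}(z')\rangle\,\nu(dz)\nu(dz').$$
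The weights sum to one, so each integrand is at most $4N^2$ in modulus. Thus the event $|G|>n+\Gamma$ contributes a negligible amount, and we discard it in Steps 2–4.

In those steps we assume $\tau_0\le\tau\le1/16$, where $\tau_0=1/(32\Lambda^2)$. This ensures $\beta\le\tau/(512\Gamma^2)$.

*Step 2: the term $I$.* Let $y$ give each point of $A$ an independent multiplicity, distributed as the difference of two independent Poisson$(\tau/2)$ variables. Then
$$\mathbb E_y\,\chi(y)\overline{\chi'(y)}=e^{-\tau|u(\chi)-u(\chi')|^2/2},$$
so $\|F(z)\|^2=\mathbb E_y|\sum_tf_{z,t}(S)\chi_{z,t}(y)|^2$. By (3), $\mathbb E\|F(z)\|^2$ is at most the largest probability that $|B|$ lies in a given residue class modulo $Q$. By unimodality, this probability is at most $1/Q+2\max_j\mathbb P(|B|=j)=O(n^{-1/2})$. Hence
$$\int\mathbb E\|F(z)\|^2\nu(dz)=O(\sqrt n).\tag{A.5}$$

The multiplier $p_0^z$ is admissible. Splitting the real and imaginary parts of $c(z)$ by sign writes $\sum_cc(z)p_c^z$ as a combination of four admissible ratios with coefficients $\pm1,\pm i$. Lemma A.1 and (A.5) give $I=O(\sqrt n)$.

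*Step 3: the term $II$.* The idea is that a character with no nearby center is rarely close to a character of a fresh point. Define the admissible ratio
$$\pi_x^z=\frac{W_x}{\delta W_z+W_x},$$
and let $F_{0,x}(z;B)$ be the lift with multiplier $p_0^z\pi_x^z$.

For $u=u_{z,t}$ and $u'=u_{z',t'}$, we have $1-\pi_{z'}^z(u)\le\delta Ne^{\beta|u-u'|^2}$. Since $\beta\le\tau/2$,
$$0\le\{1-\pi_{z'}^z(u)\pi_z^{z'}(u')\}\langle\kappa(u),\kappa(u')\rangle\le2N\delta .$$
We may therefore replace $F_0(z)$ and $F_0(z')$ in $II$ by $F_{0,z'}(z)$ and $F_{0,z}(z')$, at negligible cost. By Cauchy–Schwarz and symmetry, up to a negligible term,
$$|II|\le2\,\mathbb E\iint\big\{\|F_{0,z'}(z;B+z')\|^2+\|F_{0,z'}(z;B)\|^2\big\}\,d\nu^2=2\int\mathbb E\sum_{x\in B+B'}\|F_{0,x}(z;B)\|^2\,\nu(dz).\tag{A.6}$$
Here $B'$ is an independent copy of $B$, and the equality is the Mecke equation.

Fix $z$ and $t$, and put $\varphi(x)=\pi_x^z(u_{z,t})$. This function depends on the data only through $A$. Also, $p_0^z(u_{z,t})\le1/(1+G[\varphi])$. Conditionally on $A$, (A.4) gives, except with probability $3\delta$,
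$$\sum_{x\in B+B'}(p_0^z\pi_x^z)(u_{z,t})^2\le\frac{(B+B')[\varphi]}{1+G[\varphi]}\le\frac{8G[\varphi]+10\Gamma}{1+G[\varphi]}\le10\Gamma .$$

On the event that this holds for all $t$ and that $|G|,|B|,|B'|\le n+\Gamma$, apply Lemma A.1 with $\Theta=10\Gamma$. The complement has probability at most $(3N+3)\delta$. The sum in (A.6) is always at most $N^2|B+B'|$, so the complement contributes a negligible amount by Cauchy–Schwarz. By (A.5), $|II|=O(\Lambda\sqrt n)$.

*Step 4: the term $III$.* For centers $c,c'$, let $v=u(c)-u(c')$ and
$$\sigma_{cc'}^z(u)=\sqrt{p_c^z(u)p_{c'}^z(u)}=\frac{e^{-\beta|v|^2/4}\,e^{-\beta|u-\{u(c)+u(c')\}/2|^2}}{\delta W_z(u)+W_G(u)}.\tag{A.7}$$
These ratios are admissible, and $\sum_{c,c'}(\sigma_{cc'}^z)^2\le1$. Let $F_{cc'}(z)$ be the corresponding lift. Expanding the squares in the exponents gives
$$p_c^z(u)p_{c'}^{z'}(u')\langle\kappa(u),\kappa(u')\rangle=e^{\beta^2|v|^2/(2\tau)}\,\sigma_{cc'}^z(u)\sigma_{cc'}^{z'}(u')\,\langle\kappa(u-\beta v/\tau),\kappa(u')\rangle .$$
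Translating all the arguments of $\kappa$ in a linear combination does not change its norm. Cauchy–Schwarz and the symmetry $(z,c)\leftrightarrow(z',c')$ therefore give, up to a negligible term,
$$|III|\le\mathbb E\iint\sum_{c,c'}e^{\beta^2|v|^2/(2\tau)}\,\|D_{z'}^{c'}F_{cc'}(z)\|^2\,\nu(dz)\nu(dz'),\tag{A.8}$$
where the expectation is restricted to $|G|\le n+\Gamma$. There are at most $N^2(n+\Gamma)^2$ pairs of centers. We make three reductions, each at negligible cost.

(a) By (A.7), $e^{\beta^2|v|^2/(2\tau)}\sigma_{cc'}^z(u_{z,t})^2\le\delta^{-2}e^{-\beta|v|^2/4}$. This is at most $\delta$ when $\beta|v|^2>12\Gamma$, so we discard those pairs. For the remaining pairs, the exponential factor in (A.8) is at most $e$.

(b) Fix $z$ and condition on $G$. Apply (A.4) to $A$ with $\varphi=|\chi_{z,t}-c'|^2/4$. Outside an event of probability at most $N^2(n+\Gamma)\delta$,
$$d(\chi_{z,t},c')\le2|u_{z,t}-u(c')|^2+8\Gamma\qquad\text{for all }t,c'.$$
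The integrand left after (a) is $O(N^2)$, so we discard this event.

(c) If $|u_{z,t}-u(c')|^2>3\Gamma/\beta$, then $\sigma_{cc'}^z(u_{z,t})^2\le p_{c'}^z(u_{z,t})\le\delta^2$. Removing these terms from $F_{cc'}(z)$ changes it by at most $N\delta$ in norm. Call the result $F_{cc'}^*(z)$.

Now condition on $A$ and $G$, and put $H(B)=\overline{c'(B)}F_{cc'}^*(z;B)$. Then
$$\|H\|=\|F_{cc'}^*(z)\|,\qquad\|D_{z'}H\|=\|D_{z'}^{c'}F_{cc'}^*(z)\| .$$
By (b) and (c), Lemma A.3 applies to $H$ with $r=6\Gamma/\beta+8\Gamma=O(\Lambda^5)$. Use it to integrate over $z'$, and then restore the terms removed in (c). This gives
$$|III|\le O(\Lambda^5)\int\mathbb E\Big[\mathbb 1\{|G|\le n+\Gamma\}\sum_{c,c'}\|F_{cc'}(z)\|^2\Big]\nu(dz)+O(1).$$
Lemma A.1 with $\Theta=1$ and (A.5) yield $|III|=O(\Lambda^5\sqrt n)$. Combining Steps 2–4, we have
$$\sup_{\tau_0\le\tau\le1/16}V(\tau)=O(\Lambda^5\sqrt n).\tag{A.9}$$

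*Step 5: extrapolation to $\tau=0$.* Return to the exact expressions for $I$, $II$ and $III$, with no event discarded. Expand them over $t$ and $t'$, taking $z'=z$ in $I$. The parameter $\tau$ enters only through the factors $\exp(-\tau A[|\chi-\chi'|^2]/2)$, where $\chi=\chi_{z,t}$ and $\chi'=\chi_{z',t'}$. These are bounded by the integrable variable $e^{2|\tau||A|}$, so $V$ extends to an entire function.

Integrate over $B$ first. Adding fixed points to the argument of a local factor leaves it a local factor. So Lemma A.2 bounds each expectation over $B$ by $4^se^{-d(\chi,\chi')/8}$. The weights then sum to at most one. Finally, for complex $\tau$ with $|\tau|\le1/8$,
$$\mathbb E\exp\big(|\tau|A[|\chi-\chi'|^2]/2\big)=\exp\nu\big[e^{|\tau||\chi-\chi'|^2/2}-1\big]\le e^{d(\chi,\chi')/8}.$$
The two exponentials cancel, and therefore
$$|V(\tau)|\le2n^2N^24^s\le e^{9\Lambda}\qquad\text{for }|\tau|\le1/8 .$$

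Let $V_m$ be the Taylor polynomial of $V$ at zero of degree $m=\lceil14\Lambda\rceil$. By Cauchy's estimates, $|V-V_m|\le e^{9\Lambda}2^{-m}\le1$ on $|\tau|\le1/16$. Thus $|V_m|$ also satisfies (A.9).

By Chebyshev's extremal inequality (Rivlin, 1990), a real polynomial of degree $m$ bounded by one on $[-1,1]$ has modulus at most $\cosh\{m\,\mathrm{arcosh}(1+x)\}\le e^{m\sqrt{2x}}$ at $\pm(1+x)$, for $x\ge0$. Rescaling $[\tau_0,1/16]$ to $[-1,1]$ sends zero to $-(1+x)$, with
$$x=\frac{2\tau_0}{1/16-\tau_0}\le\frac2{\Lambda^2}.$$
Since $m\sqrt{2x}\le30$, we obtain $V(0)=V_m(0)=O(\Lambda^5\sqrt n)$. This proves (A.3) and Theorem 1. ∎

### A.IV Proof of Theorem 2

We bound the conditional variance of the risk under a prior, as in Gastpar et al. (2024b). The prior uses additive secret sharing within each subset (Ito et al., 1987).

Let $m=\min\{\lfloor q/2\rfloor,n\}$ and $L=\lceil n/m\rceil$. A feature is a triple $(i,a,v)$, consisting of a block $i\in[L]$, a position $a\in[m]$, and one bit $v_I$ for every $I\subset[m]$ containing $a$.

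*The prior.* Draw independent fair bits $\theta_{i,j}$ for $i\in[L]$ and $j\in[m]$. Independently for each $i$ and each nonempty $I$, draw $(v_{i,a,I})_{a\in I}$ uniformly subject to
$$\bigoplus_{a\in I}v_{i,a,I}=\theta_{i,|I|}.$$
Let $P$ be uniform on the $Lm$ features $(i,a,(v_{i,a,I})_I)$, all with label $0$.

*The rule.* At $(i,a,v)$, use $m$ counts to find the set $O_i$ of positions observed in block $i$. If $a\in O_i$, predict $0$. Otherwise, put $I=O_i\cup\{a\}$. For each $a'\in O_i$, use one count to test whether some sample point at $(i,a')$ has bit $I$ equal to $1$. Predict the exclusive-or of these test results and $v_I$. At most $2m\le q$ counts are used.

The risk of this rule is
$$R(S)=\frac1{Lm}\sum_{i:\,|O_i|<m}(m-|O_i|)\,\theta_{i,|O_i|+1}.$$
The sets $O_i$ are independent of all the bits. For each $I$ of size $|O_i|+1$, the sample misses at least one of the bits $(v_{i,a,I})_{a\in I}$. So, given $S$, the bits $\theta_{i,|O_i|+1}$ are still independent and fair.

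Each position is unobserved with probability $\{1-1/(Lm)\}^n\ge1/4$. Hence the prior average of the MSE of any estimator is at least
$$\mathbb E\,\mathrm{Var}\{R(S)\mid S\}=\sum_i\frac{\mathbb E(m-|O_i|)^2}{4L^2m^2}\ge\frac1{64L}\ge\frac m{128n}\ge\frac{\min\{q,n\}}{384n}.$$
This proves Theorem 2. ∎

### A.V Proof of Corollary 1

Draw $n$ independent uniform marks, attach the $i$th smallest to $Z_i$, and permute the marked points at random. The result is an i.i.d. marked sample, in which breaking ties by mark reproduces the original rule. Let $S'$ consist of its first $\lfloor n/2\rfloor$ points, and let $H$ be the rest. Condition on $H$ and regard the rule as a function of $S'$.

Given $x$, order the marked points by dissimilarity and then by mark. Let $I_i$ be the initial segment of this order that ends at the $i$th point of $H$. Put $I_0=\emptyset$, and let $I_{|H|+1}$ be the whole space.

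For each $j$, a binary search with $O(\log n)$ counts finds the largest $i\le|H|$ such that $i+|S'\cap I_i|\le k_j$. One more count gives the number of labels $1$ in $S'\cap I_i$. The rest of the $k_j$ nearest neighbors lie in the gap $I_{i+1}\setminus I_i$. Retrieve the union of these $J$ gaps, with $s=J\lceil3\log_2n\rceil$. Output the true loss if there is no overflow, and zero otherwise.

This is a query rule in $S'$ with $\Lambda=O(J\log^2n)$. Denote its risk by $R'$.

Overflow requires $\lceil3\log_2n\rceil$ consecutive neighbors of $x$ to belong to $S'$. By exchangeability, this has unconditional probability at most $n\,2^{-3\log_2n}=n^{-2}$ for every $x$. Hence
$$\mathbb E(R-R')^2\le\mathbb E|R-R'|\le n^{-2}.$$
Apply Theorem 1 to $R'$ conditionally on $H$, and average the estimator over the marks and the permutation. This proves Corollary 1. ∎
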